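# Robust Remanufacturing Planning with Ordered Parameter Uncertainty: A Sharp Radius Bound and a Complexity Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider robust remanufacturing planning with monotone rewards and nominal transition matrices that have increasing failure rate and worsen with each remanufacturing. Every row may move within a Kullback–Leibler ball of a common radius. The worst-case matrices of this model need not have the two order properties of the nominal ones, and we ask how much is gained by requiring them. Suppose each state has at most $m$ successors, where $m\ge2$, and every positive nominal probability is at least $1/N$. We show that the gain never exceeds that of dividing the radius by $\min\{m-1,\frac12\ln N+\frac{17}4\}$. Both $m-1$ and the leading term $\frac12\ln N$ are best possible. With two successors per state, the order constraints leave the robust value unchanged. With three, deciding whether to scrap a worn-out unit is NP-hard for every fixed positive rational radius, when the probabilities and the discount factor are given in binary.

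## 1 Introduction

Remanufacturing returns a used product to service while keeping much of the material and energy invested in it. Its benefit depends on timing, and good timing requires a model of deterioration. Such a model is usually estimated from a small number of run-to-failure records. Zhu et al. (2021) therefore formulate remanufacturing planning as a robust Markov decision process (MDP), in which an adversary chooses each row of each transition matrix from an ambiguity set.

Their analysis rests on two physical premises. A unit in worse condition tends to be in worse condition next period, which is the increasing failure rate (IFR) property. A unit that has been remanufactured more often deteriorates faster. We call a model with both properties *ordered*. The premises are imposed on the nominal matrices, but not on the adversary. For interval ambiguity sets, Zhu et al. give conditions under which the worst case is nevertheless ordered. For Kullback–Leibler (KL) ambiguity sets they make no such claim, and Section 5 shows that it would be false. There, the adversary makes a new unit more likely than a worn one to reach the worst state.

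A decision maker who believes the premises may thus be insuring against models that she considers impossible. How much does this cost, and can the cost be removed efficiently? We measure the cost through the radius of the ambiguity set, which is inversely proportional to the sample size under the usual calibration. We assume ordered nominal matrices, monotone rewards and a common radius. Our contribution has three parts.

- We give a formula, computed from the nominal rows alone, for a radius at which an ordered adversary does at least as much damage as the unrestricted one. For every probability vector, we construct an instance from it in which no smaller radius suffices.
- We bound the ratio of the two radii by $m-1$ and by $\frac12\ln N+\frac{17}4$. The first bound is sharp at every radius. The second is sharp to leading order, including at the usual statistical radius.
- We locate a complexity threshold. The ordered problem reduces to an ordinary MDP with two successors per state. It is NP-hard with three, when the input is written in binary.

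Section 2 reviews related work and Section 3 states the model. Section 4 presents the results, Section 5 gives a numerical illustration, and Section 6 concludes. Proofs are in the Appendix.

## 2 Literature Review

This study draws on robust planning for deteriorating systems and on sequential decision-making with coupled uncertainty.

### 2.1 Robust Planning for Deteriorating Systems

The use of IFR matrices in replacement problems goes back to Derman (1963). Kaufman et al. (2011) study transplantation timing under relative-entropy ambiguity, and Kim (2016) studies robust control of partially observable failing systems. The closest work is Zhu et al. (2021), whose model we adopt. They prove that control-limit policies are optimal when rows are chosen independently. Our subject is the effect of imposing their order assumptions on the ambiguity set itself.

### 2.2 Sequential Decision-Making with Coupled Uncertainty

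Robust MDPs with independent rows, called rectangular, can be solved by dynamic programming (Iyengar, 2005; Nilim and El Ghaoui, 2005). Coupling the rows makes policy evaluation NP-hard in general (Wiesemann et al., 2013; Goh et al., 2018). Grand-Clément et al. (2024) characterize the sets for which dynamic programming remains exact for all rewards. These results do not settle our problem, in which the rewards are monotone and the only coupling is stochastic order. Nor do they quantify the error of the rectangular model in this setting.

Two of our tools are known. Mao et al. (2022) study the least upper bound of an ambiguity set in stochastic order, and Haddad and Pekergin (2009) apply stochastic comparison to interval Markov chains. The function $g_\theta$ below is the boundary of the band associated with the statistic of Berk and Jones (1979). To our knowledge, the sharp radius comparison and the complexity threshold are new.

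## 3 Robust Remanufacturing Planning Problem

A unit has a condition $s\in\{0,\dots,S\}$, where larger is worse, and has been remanufactured $k\in\{0,1,\dots\}$ times. We call $k$ its life. In each period the decision maker takes one of three actions.

- **Wait:** earn $r(s,k)$ and draw the next condition from row $s$ of a matrix $P_k$.
- **Remanufacture:** pay $c_r\ge0$ and start the next period at $(0,k+1)$.
- **Scrap:** receive $c_s$ and stop.

Rewards are discounted by $\beta\in(0,1)$. A model is a sequence $P=(P_k)_{k\ge0}$. We write $J(\sigma,P,\nu)$ for the expected reward of a policy $\sigma$ from an initial distribution $\nu$. Policies may be randomized and history-dependent.

For a probability vector $p$, let $T_j(p)=\sum_{i\ge j}p_i$. We write $q\succeq p$ if $T_j(q)\ge T_j(p)$ for all $j$.

**Definition 1.** A matrix is *IFR* if its rows are nondecreasing in $\succeq$. A model is *ordered* if every $P_k$ is IFR and every row of $P_{k+1}$ dominates the same row of $P_k$.

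The following assumptions hold throughout.

**Assumption 1.** The nominal model $\hat P$ is ordered, and its matrices are upper triangular.

**Assumption 2.** The reward $r$ is bounded and nonincreasing in $s$ and $k$, and $r(S,0)/(1-\beta)<c_s$.

A *successor* of a state is a state that has positive probability in its nominal row.

### 3.1 Construction of Ambiguity Sets

Let $D(q\|p)=\sum_jq_j\ln(q_j/p_j)$, and let $B(p,\theta)$ be the set of probability vectors $q$ with $D(q\|p)\le\theta$. The rectangular set $\mathcal U(\theta)$ consists of the models in which every row lies in the ball of radius $\theta$ around its nominal row. The ordered set $\mathcal W(\theta)$ consists of the ordered models in $\mathcal U(\theta)$. The two robust values are

$$V_\theta(\nu)=\sup_\sigma\inf_{P\in\mathcal U(\theta)}J(\sigma,P,\nu),\qquad W_\theta(\nu)=\sup_\sigma\inf_{P\in\mathcal W(\theta)}J(\sigma,P,\nu).$$

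Both are nonincreasing in $\theta$, and $V_\theta\le W_\theta$. The first is the value studied by Zhu et al. (2021). For a row estimated from $N$ transitions, they use the radius $\chi^2_{S,1-\alpha}/(2N)$.

## 4 Effect of the Order Constraints on the Robust Value

We first compare the two values for KL balls and then determine the complexity of the ordered problem. We close with interval sets, which behave differently.

### 4.1 Remanufacturing Planning with Ordered KL Ambiguity Sets

Let $d(v\|u)=D\big((v,1-v)\,\|\,(u,1-u)\big)$ and define

$$g_\theta(u)=\max\{v\in[0,1]:d(v\|u)\le\theta\}.$$

Because $d$ is jointly convex, $g_\theta$ is concave. It satisfies $g_\theta(0)=0$ and $g_\theta(1)=1$, and is therefore nondecreasing. Define the *envelope* $p^\theta$ of $p$, and its divergence from $p$, by

$$T_j(p^\theta)=g_\theta(T_j(p)),\qquad \Gamma(p,\theta)=D(p^\theta\|p).$$

If $p$ is a point mass, then $\Gamma(p,\theta)=0$.

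**Proposition 1.** *Let $\theta>0$, and let $p$ have $m\ge2$ positive entries.*

*(a) The vector $p^\theta$ is the least upper bound of $B(p,\theta)$ in $\succeq$. Every $q\succeq p^\theta$ satisfies $D(q\|p)\ge\Gamma(p,\theta)$.*

*(b) $\Gamma(p,\theta)\le(m-1)\theta$, and the supremum of $\Gamma(p,\theta)$ over such $p$ equals $(m-1)\theta$.*

*(c) If the first and last positive entries of $p$ are at least $1/N$, then $\Gamma(p,\theta)\le(\frac12\ln N+\frac{17}4)\theta$.*

*Proof.* See Appendix A.1.

**Proposition 2.** *For every $\gamma>0$ there are constants $A$ and $L_0$ with the following property. If $L\ge L_0$ and $N\ge L$ is an integer, then some $p$ with at most $A\ln L$ entries, all positive multiples of $1/N$, satisfies*

$$\Gamma(p,\theta)\ge(\tfrac12-\gamma)\,\theta\ln L\qquad\text{for all }0<\theta\le1/L.$$

*Proof.* See Appendix A.2.

Let $P^\theta$ be the model obtained by replacing each nominal row with its envelope. Let $\theta^+$ be the supremum of $\Gamma(\cdot,\theta)$ over the nominal rows.

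**Theorem 1.** *For $\theta>0$, the model $P^\theta$ belongs to $\mathcal W(\theta^+)$, and for every $\nu$,*

$$W_{\theta^+}(\nu)\le\sup_\sigma J(\sigma,P^\theta,\nu)\le V_\theta(\nu)\le W_\theta(\nu).$$

*Proof.* See Appendix A.3.

**Corollary 1.** *Suppose every state has at most $m$ successors, where $m\ge2$, and every positive nominal probability is at least $1/N$. Let $\kappa=\min\{m-1,\frac12\ln N+\frac{17}4\}$. Then $W_{\kappa\theta}\le V_\theta$ for all $\theta>0$. Equivalently,*

$$V_\theta\le W_\theta\le V_{\theta/\kappa}.$$

This follows from Theorem 1 and Proposition 1. With the estimates held fixed, imposing the physical premises improves the guarantee by no more than multiplying the sample size by $\kappa$. The factor does not depend on the rewards, the discount factor or the number of lives.

The radius $\theta^+$ may look wasteful. The envelope raises all tails of a row simultaneously, whereas the adversary only needs to lower one expectation per row. The next theorem shows that the order constraints can force a single row to carry the distortions chosen at all earlier rows.

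**Theorem 2.** *Let $p$ have $m\ge2$ entries, all positive, and let $\theta>0$ and $0\le\theta'<\Gamma(p,\theta)$. There is an instance satisfying Assumptions 1 and 2, with at most $6m$ conditions, such that*

$$W_{\theta'}(\nu)>V_\theta(\nu).$$

*Each of its nominal rows is a point mass or a copy of $p$ on an increasing sequence of states. The instance can be chosen to have either one of the following properties.*

*(a) The unit starts new, at $(0,0)$.*

*(b) The initial condition is random, all lives have the same data, and the inequality remains true when the adversary is required only to choose IFR matrices.*

*Proof.* See Appendix A.4.

**Corollary 2.** *For every $\theta>0$ and $m\ge2$, the smallest factor $\kappa$ such that $W_{\kappa\theta}\le V_\theta$ on all instances with at most $m$ successors per state is $m-1$. On instances whose positive nominal probabilities are at least $1/N$, the smallest factor valid for all radii is $(\frac12+o(1))\ln N$ as $N\to\infty$. The latter remains true if $\theta=\chi^2_{S,1-\alpha}/(2N)$ with $\alpha$ fixed.*

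*Proof.* Combine Theorems 1 and 2 with Propositions 1 and 2. For the logarithmic lower bounds, take $L=N/\ln^2N$. Then $S=O(\ln N)$ and $\chi^2_{S,1-\alpha}=O(\ln N)$, so the statistical radius is at most $1/L$ for large $N$. ∎

#### 4.1.1 Solution Methodology and Complexity

Each value of $g_\theta$ can be found by bisection. The bounds of Corollary 1 require only two rectangular problems. Exact solution of the ordered problem is a different matter.

**Theorem 3.** *(a) If every state has at most two successors, then $W_\theta=V_\theta$ for all $\theta>0$. Both equal the optimal value of the ordinary MDP with model $P^\theta$.*

*(b) Fix a rational $\theta>0$. Given rational data in binary, including $\beta$, it is NP-hard to decide whether scrapping is optimal at $(S,0)$, that is, whether $W_\theta(S,0)=c_s$. This holds even if every state has at most three successors, all lives share one nominal matrix, and rewards do not depend on $k$ for $k\ge2$. It also holds when the adversary is required only to choose IFR matrices.*

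*Proof.* See Appendix A.5.

Part (a) covers units that deteriorate by at most one level per period. Part (b) shows that one additional successor destroys tractability in general.

### 4.2 Remanufacturing Planning with Ordered Interval Ambiguity Sets

For comparison, replace the KL balls with arbitrary lower and upper bounds on the individual probabilities. The following is a standard lattice argument.

**Proposition 3.** *If some ordered model satisfies the bounds, then one such model dominates all the others row by row. The ordered robust value is the optimal value of the ordinary MDP with this model.*

*Proof.* See Appendix A.6.

With finitely many lives, this model is found by a linear program that maximizes the sum of all tails. The two ambiguity sets of Zhu et al. (2021) lead to parallel theories when rows are independent. They differ in complexity once the adversary must be ordered.

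## 5 Numerical Illustration

Take conditions $0,\dots,5$ and identical lives. Row 0 is uniform on $\{2,3,5\}$, row 1 is uniform on $\{2,4,5\}$, and all other states move to 5. The reward is $1$ for $s\le3$ and $-1$ otherwise. Let $c_s=0$, $c_r=2$ and $\theta=\frac13\ln2\approx0.231$.

It is optimal to wait for $s\le3$ and to scrap otherwise. The rectangular adversary therefore maximizes the probability of $\{4,5\}$ in each row. Since $g_\theta(1/3)=2/3$ and $g_\theta(2/3)\approx0.945$, we obtain the following rounded probabilities.

| Row | To 2 | To 3 | To 4 | To 5 |
|---|---|---|---|---|
| Worst case at state 0 | 0.167 | 0.167 | 0 | 0.667 |
| Worst case at state 1 | 0.055 | 0 | 0.473 | 0.473 |
| Envelope at state 1 | 0.055 | 0 | 0.279 | 0.667 |

In the worst case, a new unit reaches state 5 with probability $0.667$ and a worn unit with probability $0.473$. The worst-case matrix is not IFR. An IFR matrix that is as damaging at both states must dominate the envelope in row 1. By Proposition 1(a), this requires a radius of at least $\Gamma\approx0.313\approx1.36\,\theta$.

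## 6 Conclusion and Future Work

We studied KL-robust remanufacturing planning when the adversary must obey the same deterioration premises as the nominal model. For monotone rewards and a common radius, this requirement is worth at most a factor $\min\{m-1,\frac12\ln N+\frac{17}4\}$ in the radius. The first term is sharp, and the second is sharp to leading order. The requirement has no effect with two successors per state and makes planning NP-hard with three.

Some questions remain. Our reduction uses exponentially small nominal probabilities, so it does not settle the complexity when $N$ is polynomial in the number of states. We have also not treated radii that vary across rows, or estimates that are not themselves ordered.

## Appendix

Write $g=g_\theta$ and $\phi(x)=x\ln x-x+1\ge0$. When discussing a single row $p$, delete its zero entries and set $u_j=T_j(p)$, so that $1=u_1>\dots>u_m>u_{m+1}=0$. Let $x_j=p^\theta_j/p_j$, the slope of $g$ across the cell $[u_{j+1},u_j]$. Then

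$$\Gamma(p,\theta)=\sum_jp_j\phi(x_j),\qquad d(v\|u)=u\,\phi\Big(\frac vu\Big)+(1-u)\,\phi\Big(\frac{1-v}{1-u}\Big).\tag{A.1}$$

### A.1 Proof of Proposition 1

**(a)** If $q\in B(p,\theta)$, the log-sum inequality gives $d(T_j(q)\|u_j)\le\theta$. Hence $T_j(q)\le g(u_j)$. For $2\le j\le m$, equality is attained by the vector $q^{(j)}\in B(p,\theta)$ that rescales $p$ by one constant on $\{i\ge j\}$ and by another on $\{i<j\}$. This proves the first claim.

By concavity of $g$, the slopes $x_j$ are nondecreasing in $j$. Let $q\succeq p^\theta$ have finite divergence from $p$. Then $q$ vanishes on the initial segment where $x_j=0$. Summing over the other indices,

$$D(q\|p)=D(q\|p^\theta)+\sum_jq_j\ln x_j\ge\sum_jp_j^\theta\ln x_j=\Gamma(p,\theta).$$

**(b)** Let $q\vee q'$ and $q\wedge q'$ be the vectors whose tails are the pointwise maximum and minimum of those of $q$ and $q'$. Their $j$th entries have sum $q_j+q'_j$, and both lie between $q_j$ and $q'_j$. Convexity gives

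$$D(q\vee q'\|p)+D(q\wedge q'\|p)\le D(q\|p)+D(q'\|p).$$

Since $p^\theta=q^{(2)}\vee\dots\vee q^{(m)}$ and $D\ge0$, we obtain $\Gamma\le(m-1)\theta$.

For sharpness, write $d(v\|u)=v\ln(1/u)-H(v)-(1-v)\ln(1-u)$, where $H$ is the binary entropy. As $u\to0$, this shows first that $g(u)\to0$ and then that $g(u)\ln(1/u)\to\theta$. Take $u_j=\exp(-R^j)$ for $2\le j\le m$ and let $R\to\infty$. For these $j$ we have $p_j^\theta\sim\theta R^{-j}$, so $p_j^\theta\ln x_j\to\theta$. The term with $j=1$ tends to zero.

**(c)** Let $\varepsilon=1/N$. Split $[0,\varepsilon]$ and $[1-\varepsilon,1]$ off the two end cells. By Jensen's inequality, splitting a cell cannot decrease the sum in (A.1). By the second identity in (A.1), each of these two pieces contributes at most $\theta$. Applying Jensen's inequality to the remaining cells gives

$$\Gamma\le2\theta+\int_\varepsilon^{1-\varepsilon}\phi(g'(u))\,du.\tag{A.2}$$

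Put $a=g(u)/u\ge1$ and $b=(1-g(u))/(1-u)\le1$. By (A.1),

$$\phi(a)\le\theta/u,\qquad\phi(b)\le\min\{1,\theta/(1-u)\}.$$

For $u>e^{-\theta}$, we have $g'=b=0$. For $u<e^{-\theta}$, differentiating $d(g(u)\|u)=\theta$ gives $g'=(a-b)/\ln(a/b)$. This logarithmic mean lies between $\sqrt{ab}$ and $((\sqrt a+\sqrt b)/2)^2$. In both cases,

$$\sqrt b\le g'\le\big((1+\sqrt a)/2\big)^2.$$

Let $\psi(h)=\phi((1+h)^2)$. Then $\psi(0)=\psi'(0)=0$, and $\psi''(h)=4+4\ln(1+h)$ is increasing. Thus $\psi(h)/h^2$ is increasing for $h>0$.

If $g'\ge1$, take $h=\sqrt a-1$ to obtain

$$\phi(g')\le\psi(h/2)\le\psi(h)/4=\phi(a)/4.$$

If $g'<1$, take $h=1-\sqrt b\in[0,1]$. The power series give

$$\phi(g')\le\phi(1-h)=\sum_{i\ge2}\frac{h^i}{i(i-1)}\le\frac{h^2+h^3}2,$$

$$\phi(b)=2h^2-\sum_{i\ge1}\frac{4h^{i+2}}{i(i+1)(i+2)}\ge2h^2-h^3\ge h^2.$$

Hence $\phi(g')\le\frac14\phi(b)+\frac34h^3\le\frac14\phi(b)+\frac34\phi(b)^{3/2}$. Combining the cases,

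$$\phi(g'(u))\le\frac\theta{4u}+\frac\theta{4(1-u)}+\frac34\min\Big\{1,\frac\theta{1-u}\Big\}^{3/2}.$$

On $[\varepsilon,1-\varepsilon]$, the first two terms integrate to at most $\frac\theta2\ln N$ and the third to at most $\frac94\theta$. Substitution in (A.2) completes the proof. ∎

### A.2 Proof of Proposition 2

Fix $\varrho>1$. Let $I$ be the largest integer with $\varrho^I(\ln L)/L\le1/\ln L$, and set

$$t_i=\frac1N\Big\lceil\frac{N\varrho^i\ln L}L\Big\rceil,\qquad0\le i\le I.$$

Let the nontrivial tails of $p$ be the numbers $t_i$ and $1-t_i$. For large $L$ these are distinct, so $p$ has $2I+3$ entries, all positive multiples of $1/N$.

The following limits hold as $L\to\infty$, uniformly in $i$, $N\ge L$ and $\theta\le1/L$:

$$I\sim\frac{\ln L}{\ln\varrho},\qquad\frac{t_{i+1}}{t_i}\to\varrho,\qquad t_i\to0,\qquad\frac\theta{t_i}\to0.$$

Since $\phi(1+h)\sim h^2/2$, the second identity in (A.1) gives $g(u)-u\sim\sqrt{2\theta t_i}$ for $u\in\{t_i,1-t_i\}$. The cell $[t_i,t_{i+1}]$ and its mirror image have length asymptotic to $(\varrho-1)t_i$. Their slopes $x$ therefore satisfy

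$$|x-1|\sim\sqrt{2\theta/t_i}\;\frac{\sqrt\varrho-1}{\varrho-1}\to0.$$

Each of these $2I$ cells contributes $(1+o(1))\,\theta(\sqrt\varrho-1)/(\sqrt\varrho+1)$ to (A.1). The other cells contribute nonnegative amounts. Hence

$$\frac{\Gamma(p,\theta)}{\theta\ln L}\ge(1+o(1))\frac{2(\sqrt\varrho-1)}{(\sqrt\varrho+1)\ln\varrho}.$$

The last fraction tends to $1/2$ as $\varrho\downarrow1$. Choose $\varrho$ first and then $L_0$. ∎

### A.3 Proof of Theorem 1

The same nondecreasing function $g$ is applied to every tail of $\hat P$. Thus $P^\theta$ is ordered, and it belongs to $\mathcal W(\theta^+)$ by definition of $\theta^+$. This gives the first inequality. The last follows from $\mathcal W(\theta)\subseteq\mathcal U(\theta)$.

Let $V^+$ be the optimal value function of $P^\theta$, and let $\sigma^+$ be a stationary optimal policy. The Bellman operator of $P^\theta$ preserves functions that are nonincreasing in $s$. Indeed, the matrices are IFR, $r$ is nonincreasing, and the values of remanufacturing and scrapping do not depend on $s$. Hence $V^+$ is nonincreasing in $s$.

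Let $P\in\mathcal U(\theta)$. By Proposition 1(a), each row of $P$ is dominated by the same row of $P^\theta$. The evaluation operator of $(\sigma^+,P)$ therefore maps $V^+$ to a function that is at least $V^+$. Iterating this monotone contraction shows that $\sigma^+$ earns at least $V^+$ under $P$. This gives the middle inequality. ∎

### A.4 Proof of Theorem 2

By Proposition 1(a), no member of $B(p,\theta')$ dominates $p^\theta$. The compact convex set $\{(T_j(q))_{j=2}^m:q\in B(p,\theta')\}$ is thus disjoint from $(g(u_j))_{j=2}^m+\mathbb R_+^{m-1}$. Strict separation gives a nonnegative normal vector. After perturbing and scaling it, we obtain positive integers $w_2,\dots,w_m$ and $\Delta>0$ such that

$$\sum_jw_jT_j(q)\le G-\Delta\quad\text{for all }q\in B(p,\theta'),\qquad G=\sum_jw_jg(u_j).\tag{A.3}$$

Let $K=\sum_jw_j$.

**(a)** Take $S=m+1$. In every life, state 0 moves to $j\in\{1,\dots,m\}$ with probability $p_j$, and all other states move to $S$. Let $j_0\ge\dots\ge j_{K-1}$ be the sequence in which each $j$ appears $w_j$ times. Set $r(s,k)=1$ if $k<K$ and $s<j_k$, and $r(s,k)=-1$ otherwise. Set $c_r=c_s=0$. Both assumptions hold.

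The rectangular adversary can use $q^{(j_k)}$ in life $k<K$. The expected number of positive rewards in that life is then at most $2-g(u_{j_k})$ under any policy. Hence $V_\theta(0,0)\le2K-G$.

Now consider the policy that waits when $r=1$, and otherwise remanufactures if $k<K$ and scraps if $k=K$. It collects all its rewards within $3K$ periods. In a model from $\mathcal W(\theta')$, the rows $q_k$ of state 0 satisfy $q_k\preceq q_{K-1}$ for $k<K$. By (A.3), the policy earns at least

$$\beta^{3K}\sum_{k<K}\big(2-T_{j_k}(q_k)\big)\ge\beta^{3K}(2K-G+\Delta).$$

This exceeds $2K-G$ when $\beta$ is close to 1.

**(b)** Use the following states, in increasing order:

$$a_0,\dots,a_{2m-4},\quad f_2,\dots,f_{4m-4},\quad S.$$

State $a_i$ moves to $f_{i+2j}$ with probability $p_j$, and all other states move to $S$. The reward is $1$ at every $a_i$ and at $f_x$ for $x<2m$. It is $-1$ elsewhere. Set $c_s=0$ and $c_r=2$. Both assumptions hold.

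A life earns less than 2. Under every model in the ambiguity sets, it is therefore optimal to wait when $r=1$ and to scrap otherwise.

Let $\nu$ put mass $w_j/K$ on $(a_{2(m-j)},0)$. Let $q_i$ be the distribution of the index $j$ chosen by the adversary at $a_i$ in life 0. The optimal reward from $\nu$ is

$$1+\beta-\frac\beta K\sum_jw_jT_j(q_{2(m-j)}).$$

The rectangular adversary makes the sum equal to $G$.

If the matrix is IFR, comparing the tails of rows $a_i$ and $a_{i+1}$ at $f_{i+2j}$ gives $T_j(q_i)\le T_j(q_{i+1})$. Thus every $q_i$ is dominated by $q_{2m-4}$. At radius $\theta'$, the sum is at most $G-\Delta$ by (A.3). ∎

### A.5 Proof of Theorem 3

Part (a) follows from Theorem 1, since $\theta^+\le\theta$ by Proposition 1(b). For part (b), we first show that a ball around a nearly deterministic row is close to a triangle.

**Lemma A.1.** *Fix a rational $\theta>0$. There is a constant $C_\theta$ such that the following holds for $Q\ge1$, $0<\delta<1$ and $0<\eta\le\delta^2/(C_\theta Q^2)$. For each $c\in[1,Q]$, choose an integer power $\varepsilon(c)$ of $1/2$ within a factor 2 of $e^{-\theta/(\eta c)}$.*

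*(i) If $c\ge c'+1$, then $\varepsilon(c)\ge2\varepsilon(c')$.*

*(ii) Let $p$ give probabilities $\varepsilon(c_j)$ to one or two "rare" states and the rest to a "usual" state. For $q$ supported on these states, put $\xi=\sum_jq_j/(\eta c_j)$, summed over the rare states. Then*

$$\xi\le1-\delta\ \Longrightarrow\ D(q\|p)\le\theta\ \Longrightarrow\ \xi\le1+\delta.$$

*Proof.* The ratio in (i) is at least $\frac14e^{\theta/(\eta Q^2)}$, which exceeds 2 for large $C_\theta$.

For (ii), let $q_0$ be the mass on the usual state and $H(q)\le\ln3$ the entropy. Then

$$D(q\|p)=\sum_jq_j\ln\frac1{\varepsilon(c_j)}-q_0\ln\Big(1-\sum_j\varepsilon(c_j)\Big)-H(q).$$

The first term differs from $\theta\xi$ by at most $(\ln2)\sum_jq_j$. So either hypothesis in (ii) implies $\xi\le1+(\ln6)/\theta$. In that range, $\sum_jq_j$ and $\sum_j\varepsilon(c_j)$ are $O(\eta Q)$, and $H(q)=O(\sqrt{\eta Q})$. The implied constants depend only on $\theta$. Hence $|D(q\|p)-\theta\xi|\le\theta\delta$ for large $C_\theta$. ∎

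We call $c_j$ the *capacity* of a rare successor and $\eta$ the *scale* of the row. A nonnegative vector $x$ is *admissible* for the row if $\sum_jx_j/c_j\le1$.

**Step 1: The instance.** It is NP-hard to decide whether the maximum cut size $\mu$ of a graph is at least a given integer $h$ (Garey et al., 1976). Let the graph have vertices $1,\dots,n$, and assume that $h$ lies between 1 and the number of edges.

For $z\in[0,1]^n$, put $\lambda_{2i-1}=z_i$ and $\lambda_{2i}=1-z_i$. For each edge $\{i,j\}$ with $i<j$, form the pairs $(2i-1,2j)$ and $(2i,2j-1)$. List all pairs as $(b_e,b'_e)$, $e=1,\dots,M$, and note that $b_e<b'_e$. For binary $z$, the sum $\sum_e\lambda_{b_e}\lambda_{b'_e}$ is the size of the cut defined by $z$.

We choose $\delta,\eta,\delta',\eta',1-\beta$ in this order. Each is the reciprocal of an integer polynomial in $n$, small enough for the requirements below. In particular, Lemma A.1 applies to $(\delta,\eta)$ with $Q=2n+1$ and to $(\delta',\eta')$ with $Q=3M+2$. Define

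$$y_b(z)=\lceil b/2\rceil(b-1+\lambda_b)\quad(1\le b\le2n),\qquad y_{2n+1}=\bar y=n(2n+1),\qquad\ell_t=n(3M-t),$$

$$A_e(z)=\ell_{3e-1}+\ell_{3e}+\eta(y_{b_e}+y_{b'_e}),\qquad B_e=\ell_{3e-1}+\ell_{3e}+2\eta\bar y,\qquad C_e=\ell_{3e-2}+\eta\bar y.$$

Let $\bar A_e$ be the value of $A_e$ when $\lambda_{b_e}=\lambda_{b'_e}=1$, and set $\rho_e=B_e/(\bar A_e-\eta)$. For small $\eta$,

$$1\le\rho_e\le1+2\eta\bar y\le1+\frac1{10M}.$$

In particular, $\rho_e(3e+1)\le3e+2$. Moreover,

$$\rho_eA_e(z)-B_e=\rho_e\eta\Big(1-\lceil b_e/2\rceil(1-\lambda_{b_e})-\lceil b'_e/2\rceil(1-\lambda_{b'_e})\Big).$$

Let $G_e(z)$ be the positive part of this expression. It is convex in $z$, is at most $\rho_e\eta\le C_e$, and equals $\rho_e\eta\lambda_{b_e}\lambda_{b'_e}$ for binary $z$. Therefore $\sum_eG_e$ attains its maximum at a binary $z$, and

$$\eta\mu\le\max_z\sum_eG_e(z)\le\eta(\mu+\tfrac1{10}).\tag{A.4}$$

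The states, in increasing order, are

$$a_1,\dots,a_{3M},\quad v_0,\dots,v_{2n+1},\quad f_{-1},f_0,\dots,f_{2n},\quad S.$$

Write $\bar v=v_{2n+1}$. The states $f_j$ and $S$ move to $S$. The other nominal rows are as follows, in every life.

| State | Usual successor | Rare successors [capacity] | Scale |
|---|---|---|---|
| $a_{3e-2}$ | next state | $\bar v\ [3e]$ | $\eta'$ |
| $a_{3e-1}$ | next state | $v_{b_e}\ [\rho_e(3e+1)]$, $\ \bar v\ [3e+1]$ | $\eta'$ |
| $a_{3e}$ | next state | $v_{b'_e}\ [\rho_e(3e+1)]$, $\ \bar v\ [3e+1]$ | $\eta'$ |
| $v_0$ | $f_{-1}$ | none | |
| $v_b$, $b\in\{2i-1,2i\}$ | $f_{-1}$ | $f_{b-1}\ [2i]$, $\ f_{2i}\ [2i-1]$ | $\eta$ |
| $\bar v$ | $f_{-1}$ | $f_{2n}\ [2n+1]$ | $\eta$ |

Rows in different layers are ordered because their supports are. Within a layer, the usual successors are nondecreasing and lie below all rare successors. Two consecutive rows in a layer are therefore ordered if either test below holds.

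- (T1) They have the same rare probabilities, and each rare successor moves weakly to the right.
- (T2) The later row puts at least the earlier row's total rare probability on states at or above all the earlier row's rare successors.

Test (T1) applies to $(a_{3e-1},a_{3e})$ and $(v_{2i-1},v_{2i})$. By Lemma A.1(i), test (T2) applies to all other consecutive pairs in these two layers. Thus Assumption 1 holds.

In lives 0 and 1, let the reward be $n$ at the states $a_t$ and $v_b$, $n-\lceil j/2\rceil$ at $f_j$, and $-1$ at $S$. In later lives, let it be $-1$ everywhere. Set $c_s=0$. We choose $c_r>0$ in Step 4. Assumption 2 holds, and all data can be computed in polynomial time.

In life 1, under every model, it is optimal to wait until $S$ and then scrap. The expected undiscounted reward of this policy from $a_1$ is $n(3M+2)-\Lambda$, where

$$\Lambda=\sum_t\Pr(\text{reach }a_t)\sum_{b\ge1}P_1(a_t,v_b)(\ell_t+Y_b),\qquad Y_b=\sum_jP_1(v_b,f_j)\lceil j/2\rceil.$$

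Here $\ell_t$ is the reward skipped by a rare move from $a_t$. Let $\Lambda^*$ be the maximum of $\Lambda$ over IFR matrices whose rows lie in the balls. Any such matrix gives an ordered model when used in all lives. Set

$$F(x,Y)=\sum_{t,b}x_t(b)(\ell_t+Y_b),\qquad F_0=\sum_e\big(3eC_e+(3e+1)B_e\big).$$

If every $x_t$ is admissible, then $\sum_{t,b}x_t(b)\le3M(3M+2)$. We choose $\delta$ so that replacing $\eta y(z)$ by $(1\pm\delta)\eta y(z)$ changes $F$ by at most $\eta/20$.

**Step 2: Upper bound on $\Lambda^*$.** Take a feasible IFR matrix. Divide the rare probabilities by $(1+\delta)\eta$ in the $v$-rows and by $(1+\delta')\eta'$ in the $a$-rows. By Lemma A.1, the resulting vectors are admissible.

Let $(x',x'')$ be the vector of row $v_{2i}$, with the lower successor first. Put $z_i=x''/(2i-1)$, so that $x'\le2i(1-z_i)$. By IFR, row $v_{2i-1}$ has total rare mass at most $x'+x''$ and mass at most $x''$ on $f_{2i}$. Hence

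$$\frac{Y_{2i-1}}{(1+\delta)\eta}\le(i-1)x'+ix''\le y_{2i-1}(z),\qquad\frac{Y_{2i}}{(1+\delta)\eta}\le i(x'+x'')\le y_{2i}(z).$$

Also $Y_{2n+1}\le(1+\delta)\eta\bar y$.

Now fix $e$. Let $x_0$ be the rare mass of $a_{3e-2}$, and let $(x',x'')$ now denote the vector of $a_{3e}$. By IFR and admissibility,

$$x_0\le\min\{3e,x''\},\qquad x'\le\rho_e(3e+1-x'').$$

By IFR again, row $a_{3e-1}$ has total rare mass at most $x'+x''$ and mass at most $x''$ on $\bar v$. Since $y_b\le\bar y$, these three rows contribute to $F(x,\eta y(z))$ at most

$$\begin{aligned}C_ex_0+A_ex'+B_ex''&\le C_ex_0+(3e+1)B_e+(3e+1-x_0)G_e\\&\le3eC_e+(3e+1)B_e+G_e.\end{aligned}$$

The last step uses $G_e\le C_e$ and $x_0\le3e$. Summing over $e$ and applying (A.4),

$$\Lambda^*\le(1+\delta')\eta'\big(F_0+\eta(\mu+\tfrac3{20})\big).$$

**Step 3: Lower bound on $\Lambda^*$.** Let the binary vector $z$ define a maximum cut. Assign the following admissible vectors.

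- Give $v_{2i-1}$ and $v_{2i}$ the vector $(2i(1-z_i),(2i-1)z_i)$, and give $\bar v$ the mass $2n+1$.
- Give $a_{3e-2}$ the mass $3e$.
- Give $a_{3e-1}$ and $a_{3e}$ the vector $(\rho_e,3e)$ if $\lambda_{b_e}\lambda_{b'_e}=1$, and $(0,3e+1)$ otherwise.

Multiply the vectors by $(1-\delta)\eta$ in the $v$-rows and by $(1-\delta')\eta'$ in the $a$-rows. The resulting rows lie in the balls by Lemma A.1. Tests (T1) and (T2) show that the matrix is IFR.

We have $Y=(1-\delta)\eta y(z)$ and $F(x,\eta y(z))=F_0+\sum_eG_e(z)\ge F_0+\eta\mu$. For small $\eta'$, each $a_t$ is reached with probability at least $1-\delta'$. Thus

$$\Lambda^*\ge(1-\delta')^2\eta'\big(F_0+\eta(\mu-\tfrac1{20})\big).$$

Since $F_0$ is bounded by a polynomial in $n$, a small enough $\delta'$ gives

$$\big|\Lambda^*-\eta'(F_0+\eta\mu)\big|\le\eta\eta'/4.\tag{A.5}$$

**Step 4: The decision.** Let $w$ be the minimum discounted value of state $(a_1,1)$ over the feasible models. Discounting changes the reward of a trajectory by at most $(1-\beta)n(3M+2)^2$. We choose $\beta$ so that this is at most $\eta\eta'/8$. Set

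$$\tau=n(3M+2)-\eta'\big(F_0+\eta(h-\tfrac12)\big),\qquad c_r=\beta\tau,$$

which is positive for small $\eta'$. By (A.5), $w<\tau$ if $\mu\ge h$, and $w>\tau$ if $\mu\le h-1$.

From $(S,0)$, the decision maker can guarantee $\max\{0,\beta(w-\tau)\}$ by scrapping or remanufacturing at once. No policy earns more against a model that attains $w$. Hence

$$W_\theta(S,0)=\max\{0,\beta(w-\tau)\},$$

which equals $c_s$ exactly when $\mu\ge h$. The argument used only the IFR property of $P_1$, so it also applies without the constraints across lives. ∎

### A.6 Proof of Proposition 3

Use the tails of all rows as variables. Nonnegativity, the interval bounds and the order constraints each bound a difference of two variables. The remaining constraints fix the first tail at 1 and the empty tail at 0. All these constraints are preserved by coordinatewise suprema, so the supremum of the feasible set is a feasible model.

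This model is IFR and dominates every feasible model. The argument in Appendix A.3 shows that its optimal policy earns at least its optimal value under every feasible model. The adversary can choose this model, so no policy guarantees more. ∎
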